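# Step lengths alone make the projected gradient method R-superlinearly convergent for convexly constrained equations under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projected gradient iteration for a nonlinear system with a locally Lipschitz Jacobian on an arbitrary closed convex set in $\mathbb R^n$. We give a nonmonotone trust-region rule for its two step lengths. The rule uses one projection and one gradient per iteration and needs no problem constants. Every accumulation point is stationary. If one of them is a solution $x^*$ at which a local error bound holds on the feasible set, then $\|x_k-x^*\|\le k^{-ck}$ for all sufficiently large $k$. Here $c>0$ depends only on the dimensions, the error bound constant and the norm of the Jacobian at $x^*$. If, in addition, $x^*$ is isolated and the tangent cone there contains no line, a simpler rule with suitably chosen constants reaches $x^*$ from nearby points in finitely many steps.

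*MR Subject Classification:* 90C30, 65H10, 65K05.

*Keywords:* Nonlinear equation, projected gradient, step length, local error bound, superlinear convergence.

## §1 Introduction

We are concerned with the system

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F$ maps an open set containing $\Omega$ into $\mathbb R^m$ and has a locally Lipschitz Jacobian. Let $f=\frac12\|F\|^2$ and let $P$ be the Euclidean projection onto $\Omega$. The projected gradient method, in the form used in [3, 11], is

$$p_k=P(x_k-\xi_k\nabla f(x_k)),\qquad x_{k+1}=x_k+\alpha_k(p_k-x_k),\qquad \xi_k>0,\quad 0\le\alpha_k\le1. \tag{2}$$

Jia and Zhu [11] control (2) by a trust region and a line search, aiming at superlinear convergence under a local error bound. Their local analysis adds the assumption that the step solves a Levenberg-Marquardt subproblem over $\Omega$ exactly, which the step in (2) generally does not. Their algorithm also bounds $\xi_k$ by a constant $\gamma_3$, so it is at best linearly convergent for $F(x)=tx$ on $\Omega=\mathbb R$ when $0<t^2\gamma_3<1$. The question behind their paper therefore remains: can iteration (2) itself be made superlinearly convergent under the error bound alone?

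The known fast methods replace (2) by a different step. Kanzow, Yamashita and Fukushima [13] obtain quadratic convergence by minimizing a quadratic model over $\Omega$. Their projected Levenberg-Marquardt variant needs a much stronger error bound, and under more realistic bounds its proved rate is linear [2]. Pang [16], for set intersections, and Charisopoulos and Davis [6], for sharp semismooth problems, obtain multistep superlinear convergence by projecting onto sets built from stored linearizations.

The effect of step lengths is best understood without constraints. The Barzilai-Borwein method is R-superlinear on two-dimensional quadratics [1], but can fail to be so in dimension four or more [14]. Fletcher [9] uses sweeps of inverse Ritz values, and Gu [10] proves superlinear results for cyclic Ritz steps. Ritz steps have been adapted to boxes [7]. However, the usual reduction to an unconstrained problem by active set identification requires nondegeneracy [5], whereas $\nabla f$ vanishes at every solution of (1). On general convex sets, Bok and Altschuler [4] accelerate the linear rate for strongly convex objectives by step lengths alone. They also note that steps designed for quadratics can stop being contractive when projections are inserted.

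We answer the question affirmatively, in the R-sense, for every closed convex set. Under our rule, if the iterates accumulate at a solution $x^*$ where the local error bound holds, then

$$\|x_k-x^*\|\le k^{-ck}\qquad\text{for all sufficiently large }k.$$

The Jacobian may be singular, the solution may be nonisolated, and nothing is assumed about the boundary of $\Omega$. We know of no earlier superlinear result for (2) under the error bound alone, even on a box. The result is asymptotic, and we make no claim of numerical efficiency.

The idea is as follows. On most scales, $\Omega$ resembles the product of a subspace and a pointed cone near $x^*$. We prove this by a packing argument for normals, related to the compactness argument in [16]. Along the subspace, the points $p_k$ obey a nearly linear recursion, which a sweep of Fletcher's type annihilates. Along the cone, (2) acts on the direction of $x_k-x^*$ like the perceptron algorithm. An adaptation of Novikoff's argument [15] then shows that, on average, $p_k-x^*$ has almost no component in the cone.

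Section 2 states the algorithm, Section 3 treats global convergence, and Section 4 proves the rate and the finite termination result.

## §2 Algorithm

Let $X^*$ be the solution set of (1) and $\mathbb B$ the closed unit ball.

**Definition 2.1.** The *local error bound* holds at $x^*\in X^*$ with constant $\tau>0$ if

$$\tau\,\mathrm{dist}(x,X^*)\le\|F(x)\|\qquad\text{for all }x\in\Omega\text{ near }x^*. \tag{3}$$

A vector $v$ is *normal* at $p\in\Omega$ if $\langle v,x-p\rangle\le0$ for all $x\in\Omega$. A point $x\in\Omega$ is *stationary* if $-\nabla f(x)$ is normal at $x$. The following facts are standard (see [5]).

**Lemma 2.1.** *The map $P$ is nonexpansive. For $p\in\Omega$, we have $P(p+v)=p$ if and only if $v$ is normal at $p$.*

For iteration (2) we write

$$g_k=\nabla f(x_k),\qquad d_k=p_k-x_k,\qquad v_k=x_k-\xi_kg_k-p_k,$$

$$u_k=F(p_k),\qquad a_k=\|u_k\|,\qquad b_k=\|F(x_k)\|.$$

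By Lemma 2.1, $v_k$ is normal at $p_k$, and

$$\langle g_k,d_k\rangle\le-\|d_k\|^2/\xi_k,\qquad \|d_k\|\le\xi_k\|g_k\|,\qquad \|v_k\|\le\xi_k\|g_k\|. \tag{4}$$

The algorithm runs in *rounds* $r=1,2,\dots$, each made of $n+1$ *phases*. Let $\nu(r)$ be the largest integer $\nu$ such that $16^\nu$ divides $r$, and put

$$\beta_r=(r+1)^{-1/(2(n+2)^2)},\qquad M_r=\lceil\beta_r^{-4n-4}\rceil,\qquad \zeta_r=2^{1+\nu(r)}. \tag{5}$$

A phase has parameters $\xi$ and $\delta$. It repeats a *cycle* of $N=\xi^3+2m+1$ iterations, all with $\xi_k=\xi$. Put $\mu=\xi^{-2}$ and number the iterations of a cycle by $i=0,\dots,N-1$. Once $u_0,\dots,u_m$ are known, let $H$ be any solution of the convex problem

$$\min\Big\{\sum_{i=0}^{m-1}\|u_{i+1}-(I-\mu H)u_i\|^2:\ H=H^T\in\mathbb R^{m\times m},\ 0\preceq H\preceq\xi^2I\Big\}, \tag{6}$$

and let $\theta_1,\dots,\theta_m$ be its eigenvalues. Related symmetric secant fits appear in [8]. The step lengths of the cycle are

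$$\alpha_i=\begin{cases}\mu, & 0\le i<m\ \text{ or }\ 2m\le i<N-1\quad\text{(short steps)},\\[2pt] 1/\max\{2,\theta_{i-m+1}\}, & m\le i<2m\quad\text{(spectral steps)},\\[2pt] 1-\min\{\frac12,\ a_i/(\delta b_i)\}, & i=N-1\quad\text{(long step)}.\end{cases} \tag{7}$$

In particular, $\mu\le\alpha_i\le\frac12$ for $i<N-1$.

We can now state the method. It stops whenever $d_k=0$, that is, at a stationary point.

**Initialization step**

Choose $x_0\in\Omega$ and set $k=0$, $r=1$, $l=1$.

**Main step** (one phase)

1. Set $\beta=\beta_r$, $M=M_r$, $\xi=\zeta_r$, $\delta=\beta^{2l}$, and the radius $\Delta=\frac12\|F(x_k)\|$.

2. While $b_k>\beta\Delta$, perform (2) and increase $k$ by one. Here $\xi_k=1$, and $\alpha_k$ is the first of $1,\frac12,\frac14,\dots$ for which
$$f(x_k+\alpha_kd_k)\le f(x_k)+\tfrac12\alpha_k\langle g_k,d_k\rangle. \tag{8}$$

3. Set the center $\hat x=x_k$ and begin the first cycle.

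4. Compute $p_k$ with $\xi_k=\xi$. Set $\alpha_k=1$ if one of the following *exit tests* holds, and otherwise take $\alpha_k$ from (7).

   (a) $a_k\le\beta^{M/2}\Delta$.

   (b) Iteration $k-1$ was a short step of this phase, and $a_k>(1-3\mu)a_{k-1}+\beta\delta b_{k-1}$.

   (c) $M$ cycles of this phase have been completed.

5. If the trial point $x=x_k+\alpha_kd_k$ has $\|x-\hat x\|>\Delta$ or $\|F(x)\|>\Delta$, reject it by resetting $\alpha_k=0$. Set $x_{k+1}=x_k+\alpha_kd_k$ and increase $k$ by one. If no exit test held and the trial point was accepted, go to step 4.

6. If $l\le n$, increase $l$ by one. Otherwise set $l=1$ and increase $r$ by one. Go to step 1.

**Remark.** The matrix $H$ only supplies scalars and never multiplies a search direction. Every projection, including one that leads to a rejected point, counts as an iteration.

## §3 Global convergence analysis

The following assumption is in force for the rest of the paper.

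**Assumption 1.** The Jacobian $F'$ is locally Lipschitz continuous on an open set containing $\Omega$.

**Lemma 3.1.** *If iteration $k$ belongs to step 2 and $\nabla f$ is $L$-Lipschitz on the segment $[x_k,p_k]$, then*

$$f(x_k)-f(x_{k+1})\ge\tfrac12\min\{1,1/(2L)\}\|d_k\|^2.$$

*Proof.* By (4), $f(x_k+\alpha d_k)\le f(x_k)+\alpha(1-L\alpha/2)\langle g_k,d_k\rangle$ for $0\le\alpha\le1$. Thus (8) holds once $\alpha\le1/L$, and $\alpha_k\ge\min\{1,1/(2L)\}$. Now combine (8) and (4). □

**Theorem 3.1.** *Either the algorithm stops at a stationary point, or every accumulation point of $\{x_k\}$ is stationary. If there are infinitely many phases, then $F(x_k)\to0$.*

*Proof.* All iterates of a phase satisfy $\|F(x_k)\|\le2\Delta$, and the phase ends with residual at most $\Delta$. Each radius is therefore at most half the preceding one. With infinitely many phases we get $F(x_k)\to0$, so all accumulation points are solutions.

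Otherwise, if the algorithm does not stop, some execution of step 2 never ends. Along a convergent subsequence, $x_k$ and $p_k$ lie in a compact convex subset of $\Omega$, on which $\nabla f$ is Lipschitz. Lemma 3.1 gives $d_k\to0$ along this subsequence, so its limit is stationary. □

**Assumption 2.** The sequence $\{x_k\}$ is infinite and has an accumulation point $x^*\in X^*$ at which (3) holds.

Put $J=F'(x^*)$ and $\Lambda=1+\|J\|$. On $\Omega$ near $x^*$ we have $\|F'\|\le\Lambda$. Since $F(x^*)=0$, the gradient $\nabla f$ is $\Lambda^2$-Lipschitz there.

**Lemma 3.2.** *Let (3) hold at $x^*$. There is $q\in(0,1)$, depending only on $\tau$ and $\Lambda$, such that each iteration of step 2 with $x_k$ near $x^*$ satisfies $b_{k+1}\le qb_k$ and $\|x_{k+1}-x_k\|\le\Lambda b_k$.*

*Proof.* The second bound follows from (4). Let $\bar x$ be a solution nearest to $x_k$. The inequality $\langle v_k,\bar x-p_k\rangle\le0$, with $v_k=-g_k-d_k$, gives

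$$\langle g_k,x_k-\bar x\rangle\le\|d_k\|\big(\|g_k\|+\|x_k-\bar x\|\big)\le(\Lambda+\tau^{-1})\|d_k\|b_k.$$

The left side equals $\langle F(x_k),F'(x_k)(x_k-\bar x)\rangle$. By (3) and Taylor's formula, it is at least $b_k^2/2$ near $x^*$. Hence $\|d_k\|\ge b_k/(2\Lambda+2\tau^{-1})$, and Lemma 3.1 applies with $L=\Lambda^2$. □

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, and put $C_0=2+2\Lambda/(1-q)$. Then there are infinitely many phases and $x_k\to x^*$. In every sufficiently late phase,*

$$\|x_k-x^*\|\le2C_0\Delta. \tag{9}$$

*In particular, its starting point satisfies $\|x_k-x^*\|\le C_0\|F(x_k)\|$.*

*Proof.* An endless step 2 would keep $b_k$ above a positive constant, contrary to Assumption 2. So there are infinitely many phases.

As long as Lemma 3.2 applies, the displacement within a phase is at most $2\Lambda\Delta/(1-q)$ in step 2, and at most $2\Delta$ afterwards. Since the radii at least halve, all later iterates lie within $2C_0\Delta$ of $x_k$. Choose $k$ with both $\|x_k-x^*\|$ and $\Delta$ small. By induction, all later iterates stay in the neighborhood where Lemma 3.2 applies. The sequence is therefore Cauchy, its limit is $x^*$, and (9) follows. □

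The same argument applies from $k=0$ when $x_0$ is sufficiently close to a solution satisfying (3). In that case the algorithm either stops at a solution or satisfies Assumption 2 at a nearby solution.

## §4 Properties of the local convergence

Up to and including Theorem 4.1, let Assumptions 1 and 2 hold. Translate so that $x^*=0$. Fix $\xi$ as the least power of 2 such that

$$\xi\ge\max\{200C_0^2,\ 2+4\tau^{-2}\},\qquad \exp(2\xi)\ge40\cdot4^m\xi^{4m+2}. \tag{10}$$

In particular, $\xi\ge2\Lambda^2$. Put $\Gamma=2C_0+\xi\Lambda$.

Below, $C$ denotes positive constants depending only on $m,n,\tau,\Lambda$, and $O(t)$ denotes a quantity of norm at most $Ct$. Thus $\xi$, $\mu$ and $N$ count as constants. Estimates are asserted for sufficiently large $r$, so $\beta_r$ is as small as needed. How large $r$ must be may depend on the problem and on the starting point.

We begin with the geometry of $\Omega$. For $\rho>0$ let

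$$\mathcal N(\rho)=\{v\in\mathbb B:\ \langle v,x\rangle\le\rho\ \text{ for all }x\in\Omega\}.$$

These sets are compact and convex, contain $0$, and increase with $\rho$. Let $\Delta_r$ be the radius of the first phase of round $r$, and put

$$\epsilon_r=\beta_r^{2n+4},\qquad \omega_r=\epsilon_r\beta_r^{M_r/2}\Delta_{r+1}.$$

Call round $r$ *regular* if $\mathcal N(\Gamma\Delta_r)\subseteq\mathcal N(\omega_r)+\epsilon_r\mathbb B$.

**Lemma 4.1.** *Only $o(R)$ of the first $R$ rounds are irregular.*

*Proof.* Let $D=\lceil\beta_R^{-4n-5}\rceil$. Since $M_R\log(1/\beta_R)=o(D)$, for large $R$ and all $r\le R$ we have

$$\Gamma\Delta_{r+D}\le\Gamma2^{1-D}\Delta_{r+1}\le\epsilon_R\beta_R^{M_R/2}\Delta_{r+1}\le\omega_r.$$

For each irregular $r\le R$, choose $y_r\in\mathcal N(\Gamma\Delta_r)$ at distance greater than $\epsilon_R$ from $\mathcal N(\omega_r)$. If $r'\ge r+D$ is another such index, then $y_{r'}\in\mathcal N(\omega_r)$, so $\|y_r-y_{r'}\|>\epsilon_R$.

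By a volume comparison, each residue class modulo $D$ contains at most $(3/\epsilon_R)^n$ irregular indices. By (5), the total is at most $C\beta_R^{-(2n^2+8n+5)}=C\beta_R^3(R+1)=o(R)$. □

**Lemma 4.2.** *Let round $r$ be regular, and write $\beta=\beta_r$, $\epsilon=\epsilon_r$. There are $\delta\in\{\beta^2,\beta^4,\dots,\beta^{2n+2}\}$, an orthogonal projector $\Pi$ and an affine function $\phi$ such that*

$$(\delta/\beta)\|(I-\Pi)x\|\le\phi(x)\le\omega_r+\|x\|\qquad(x\in\Omega). \tag{11}$$

*Moreover, every normal $v$ at a point of $\Omega\cap\Gamma\Delta_r\mathbb B$ satisfies*

$$\|\Pi v\|\le(2n+1)\beta\delta\|v\|,\qquad \langle v,x\rangle\le(\omega_r+\epsilon\|x\|)\|v\|\quad(x\in\Omega). \tag{12}$$

*Proof.* John's theorem [12], applied in the affine hull of $\mathcal N(\omega_r)$, gives a vector $h$ and a symmetric positive semidefinite matrix $E$ with

$$h+E\mathbb B\subseteq\mathcal N(\omega_r)\subseteq h+nE\mathbb B.$$

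The $n+1$ intervals $(\beta^{2l+1},\beta^{2l-1})$, $1\le l\le n+1$, are disjoint, so one of them contains no eigenvalue of $E$. Take the corresponding $\delta=\beta^{2l}$. Let $\Pi$ project onto the span of the eigenvectors with eigenvalues at most $\beta\delta$, and put $\phi(x)=\omega_r-\langle h,x\rangle$.

For $x\in\Omega$, the first inclusion gives $\phi(x)\ge\|Ex\|$. Together with $\|h\|\le1$, this proves (11).

Since $0\in\mathcal N(\omega_r)$, the second inclusion gives $\mathcal N(\omega_r)\subseteq2nE\mathbb B$. A unit normal as in the statement lies in $\mathcal N(\Gamma\Delta_r)$, hence within $\epsilon$ of $\mathcal N(\omega_r)$. As $\epsilon\le\beta^2\delta$, both parts of (12) follow. □

For Lemmas 4.3–4.7, fix a late regular round with $\zeta_r=\xi$, and its phase that uses the $\delta$ of Lemma 4.2. Renumber the iterations of steps 4–5 as $k=0,\dots,K$, so that $x_0=\hat x$. For $k<K$, all exit tests fail and the trial point is accepted.

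By (4) and (9), $\|x_k\|,\|p_k\|\le\Gamma\Delta$ for $k\le K$, so (12) applies to every $v_k$. Put $\omega=\epsilon\beta^{M/2}\Delta\ge\omega_r$. The radius $\Delta$ decays at least geometrically in $r$, whereas $\log(\Delta/\omega)=o(r)$ by (5). Hence $\Delta^2=o(\omega)$, and Taylor's formula gives

$$\|F(x)-Jx\|\le\omega,\qquad\|\nabla f(x)-J^TJx\|\le\omega\qquad(x\in\Omega\cap2\Gamma\Delta\mathbb B). \tag{13}$$

We shall also use repeatedly that

$$\|d_k\|,\ \|v_k\|,\ a_k\le Cb_k,\qquad\text{and}\qquad \omega\le\epsilon a_k\ \text{ whenever test (a) fails at }k. \tag{14}$$

Define the quadratic form $\Psi(x)=\xi\|Jx\|^2-\|x\|^2$, which may be indefinite.

**Lemma 4.3.** *For $k<K$,*

$$p_{k+1}+v_{k+1}=p_k+(1-\alpha_k)v_k-\alpha_k\xi J^Tu_k+O(\omega), \tag{15}$$

$$\|p_{k+1}-p_k\|\le Ca_k,\qquad a_{k+1}\le\xi^2a_k,\qquad|b_{k+1}-(1-\alpha_k)b_k|\le2a_k, \tag{16}$$

$$\Psi(x_{k+1})\le(1-\alpha_k)^2\Psi(x_k)+Ca_k^2. \tag{17}$$

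*Proof.* By (13), for every $k\le K$,

$$p_k+v_k=(I-\xi J^TJ)x_k+O(\omega). \tag{18}$$

Applying $I-\xi J^TJ$ to $x_{k+1}=(1-\alpha_k)x_k+\alpha_kp_k$ gives (15).

Since $P(p_k+(1-\alpha_k)v_k)=p_k$, nonexpansiveness and (15) give $\|p_{k+1}-p_k\|\le(\xi\Lambda+C\epsilon)a_k$. Consequently $a_{k+1}\le(1+\xi\Lambda^2+C\epsilon)a_k\le\xi^2a_k$. The last part of (16) follows from $F(x_{k+1})=(1-\alpha_k)F(x_k)+\alpha_ku_k+O(\omega)$.

Finally,

$$\Psi(x_{k+1})=(1-\alpha_k)^2\Psi(x_k)-2\alpha_k(1-\alpha_k)\langle(I-\xi J^TJ)x_k,p_k\rangle+\alpha_k^2\Psi(p_k).$$

As $0\in\Omega$, we have $\langle v_k,p_k\rangle\ge0$. By (18), the inner product above is at least $\|p_k\|^2-C\omega\|p_k\|\ge-C\omega^2$. Also $\Psi(p_k)\le\xi\|Jp_k\|^2\le Ca_k^2$. This proves (17). □

Put $w_k=a_k+\delta b_k$. A *node* is an index $s\le K$ divisible by $N$. The cycle starting at $s$ is *complete* if $s'=s+N\le K$. For a complete cycle, let $t=s+N-1$ be the index of its long step, and put

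$$\pi=\prod_{k=s}^{t-1}(1-\alpha_k),\qquad\lambda=1-\alpha_t=\min\{\tfrac12,\ a_t/(\delta b_t)\}.$$

Then $\pi\ge4^{-m}(1-\mu)^{\xi^3}$, which is a positive constant. By (16),

$$a_k\le Ca_s,\quad b_k\le b_s+Ca_s\quad(s\le k\le s'),\qquad|b_t-\pi b_s|\le Ca_s. \tag{19}$$

The bound on $a_k$ also holds up to $k=K$ in an incomplete cycle.

**Lemma 4.4.** *Every complete cycle satisfies*

$$a_t\le\frac{\pi}{20\xi^2}w_s,\qquad w_{s'}\le2\xi^2a_t\le\frac{\pi}{10}w_s. \tag{20}$$

*The last trial point is accepted, so an exit test holds at $K$ and $x_{K+1}=p_K$. Moreover, for every node $s$,*

$$\|p_K\|\le C_0a_K,\qquad\|p_s\|\le Cw_s,\qquad\|x_s\|\le Cw_s/\delta. \tag{21}$$

*Proof.* Test (b) fails after each of the last $\xi^3$ short steps of the cycle. With (16) and (19), this gives

$$a_t\le(1-3\mu)^{\xi^3}\xi^{4m}a_s+C\beta w_s.$$

Since $1-3\mu\le(1-\mu)\exp(-2\mu)$, condition (10) bounds the coefficient of $a_s$ by $\pi/(40\xi^2)$. This proves the first part of (20). By (16), $a_{s'}\le\xi^2a_t$ and $\delta b_{s'}\le\lambda\delta b_t+2\delta a_t\le3a_t$, which proves the second.

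It follows that $\sum_{k=s}^Ka_k\le Cw_s$ at every node. Since $b_0\le\beta\Delta$, (14) and (16) give $\|p_k-\hat x\|\le C\beta\Delta$ for all $k\le K$. The last trial point is a convex combination of $\hat x,p_0,\dots,p_K$. It therefore lies within $C\beta\Delta$ of $\hat x$ and has residual at most $C\beta\Delta$, so it is accepted.

Thus $p_K$ starts the next phase, and Theorem 3.2 gives $\|p_K\|\le C_0a_K$. Summing (16) from $s$ to $K-1$ yields $\|p_s\|\le Cw_s$. Finally, $\|x_s\|\le\|p_s\|+Cb_s\le Cw_s/\delta$. □

**Lemma 4.5.** *If test (a) fails at $K$, then so does test (b).*

*Proof.* Suppose that (a) fails and (b) holds. Put $k=K-1$ and $d=p_K-p_k$. Then $\omega\le\epsilon\min\{a_k,a_K\}$ and $\|d\|\le Ca_k$. As $\alpha_k=\mu$, (15) and (13) give

$$J^Tu_k=\xi\big[(1-\mu)v_k-v_K-d\big]+O(\omega),\qquad u_K=u_k+Jd+O(\omega). \tag{22}$$

Take the inner product of the first equation with $d$. Since $\langle v_k,d\rangle\le0\le\langle v_K,d\rangle$, we obtain $\langle u_k,Jd\rangle\le-\xi\|d\|^2+C\epsilon a_k^2$. The second equation and $\xi\ge\Lambda^2$ now give

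$$a_K^2\le(1+C\epsilon)a_k^2-\xi\|d\|^2. \tag{23}$$

Next take the inner product of the first equation with $p_K$. We have $\langle v_K,p_K\rangle\ge0$, while (12), (14) and (21) give $\langle v_k,p_K\rangle\le C\epsilon a_Kb_k$. Hence

$$\langle u_k,Jp_K\rangle\le\xi C_0\|d\|a_K+C\epsilon a_Kb_k.$$

By (13) and (22), the left side is at least $a_K^2-\Lambda\|d\|a_K-C\epsilon a_Kb_k$. Therefore $a_K\le2\xi C_0\|d\|+C\epsilon b_k$.

Test (b) gives $a_K>\beta\delta b_k$, so $C\epsilon b_k\le C\beta a_K\le a_K/2$. Thus $\|d\|\ge a_K/(4\xi C_0)$. Insert this in (23) and use $a_K>(1-3\mu)a_k$ to get

$$(1-3\xi^{-2})^2\Big(1+\frac1{16\xi C_0^2}\Big)\le1+C\epsilon.$$

The left side is a constant greater than 1, because $\xi\ge200C_0^2$. This is impossible for large $r$. □

For a complete cycle starting at $s$, define

$$\sigma_s=\sum_{k=s}^{s+2m+1}\|(I-\Pi)p_k\|.$$

The next lemma shows that the spectral steps produce a large reduction whenever $\sigma_s/w_s$ is small.

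**Lemma 4.6.** *Every complete cycle satisfies $w_{s'}\le C(\sigma_s+\beta w_s)$.*

*Proof.* Shift the indices so that $s=0$. Put $\eta=\sigma_0+\beta w_0$ and $G=\xi J\Pi J^T$. By (12), (14) and (19), $\|\Pi v_i\|\le C\beta w_0$ throughout the cycle, and $\omega\le\beta w_0$. Applying $J\Pi$ to (15) gives

$$u_{i+1}=(I-\alpha_iG)u_i+O(\eta)\qquad(0\le i\le2m). \tag{24}$$

The matrix $G$ is feasible in (6). Hence also $u_{i+1}=(I-\mu H)u_i+O(\eta)$ for $i<m$. Comparing the two recursions, we get $(I-\mu G)^iu_0=(I-\mu H)^iu_0+O(\eta)$ for $i\le m$, and so

$$G^iu_0=H^iu_0+O(\eta)\qquad(0\le i\le m).$$

The characteristic polynomial $\chi$ of $H$ is monic of degree $m$, with coefficients bounded by a constant. The Cayley-Hamilton theorem gives $\chi(G)u_0=O(\eta)$. Division by $\chi$ then shows that $Q(G)u_0=Q(H)u_0+O(\eta)$ for every polynomial $Q$ of degree at most $2m+1$ with bounded coefficients. Thus (24) yields

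$$u_{2m}=y+O(\eta),\qquad u_{2m+1}=(I-\mu H)y+O(\eta),\qquad y=\prod_{i=0}^{2m-1}(I-\alpha_iH)\,u_0.$$

By (7), $y$ lies in the span of the eigenvectors of $H$ with eigenvalues below 2. So $\|(I-\mu H)y\|\ge(1-2\mu)\|y\|$. As test (b) fails at index $2m+1$,

$$(1-2\mu)a_{2m}-C\eta\le a_{2m+1}\le(1-3\mu)a_{2m}+C\eta.$$

Hence $a_{2m}\le C\eta$. By (20) and (16), $w_{s'}\le2\xi^2a_t\le Ca_{2m}\le C\eta$. □

We now show that $\sigma_s/w_s$ is small on average. This is the perceptron argument.

**Lemma 4.7.** *The phase ends at a point with $\|F(x_{K+1})\|\le\beta^{M/2}\Delta$.*

*Proof.* By Lemma 4.4, it suffices to show that test (a) holds at $K$. Suppose that it fails. Then $\omega\le\epsilon a_k$ for all $k\le K$, and Lemma 4.5 gives $K=MN$. We shall prove that

$$\sum_s\frac{\sigma_s}{w_s}\le C\beta M, \tag{25}$$

where the sum is over the nodes $s<K$. Note that $M\ge\delta^{-2}$.

The function $\phi$ is affine and nonnegative on $\Omega$, and all step lengths in a cycle are at least $\mu$. By (2) and (11), every cycle satisfies

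$$\phi(x_{s'})\ge\lambda\pi\Big(\phi(x_s)+\frac{\mu\delta}{\beta}\sigma_s\Big). \tag{26}$$

Call a node $s$ *settled* if $w_s\le3\xi^2\delta b_s$.

If $\lambda=a_t/(\delta b_t)$, then (16) gives $\delta b_{s'}\ge(1-2\delta)a_t\ge\frac23a_t$. By (20), the node $s'$ is then settled. If $s$ is settled, then (19) and (20) give $b_t\ge\pi b_s/2$ and

$$a_t\le\tfrac3{20}\pi\delta b_s\le\tfrac3{10}\delta b_t,$$

so $\lambda=a_t/(\delta b_t)$. Consequently every node after a settled node is settled, and a cycle ending at an unsettled node has $\lambda=\frac12$.

*Cycles ending at unsettled nodes.* These form an initial block. For them, (20) gives $w_{s'}\le\lambda\pi w_s$, so by (26)

$$\frac{\phi(x_{s'})}{w_{s'}}\ge\frac{\phi(x_s)}{w_s}+\frac{\mu\delta}{\beta}\,\frac{\sigma_s}{w_s}.$$

By (11) and (21), $0\le\phi(x_s)/w_s\le C/\delta$ at all nodes. Summing, we see that this block contributes at most $C\beta\delta^{-2}\le C\beta M$ to (25).

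*The transition.* At most one cycle leads from an unsettled node to a settled one. By (16), (19) and (21), it has $\sigma_s/w_s\le C\le C\beta M$.

*Cycles starting at settled nodes.* These form a final block. We first show that

$$b_s^2\le\Psi(x_s)\le Cb_s^2\qquad\text{at every settled node }s. \tag{27}$$

At such a node, $\|p_s\|\le C\delta b_s$, $\|x_s\|\le Cb_s$ and $\omega\le C\delta b_s$. Let $\bar x$ be a solution nearest to $x_s$. Then $\|\bar x\|\le2\|x_s\|$, and (13) gives $\|J\bar x\|\le\omega$. Take the inner product of (18) with $\bar x$ and use $\langle v_s,\bar x\rangle\le\langle v_s,p_s\rangle$. This gives

$$\langle x_s,\bar x\rangle\le\|p_s\|\big(\|\bar x\|+\|v_s\|\big)+C\omega b_s\le C\delta b_s^2.$$

By (3),

$$\|x_s\|^2\le\|x_s-\bar x\|^2+2\langle x_s,\bar x\rangle\le2\tau^{-2}b_s^2.$$

Also $b_s^2/2\le\|Jx_s\|^2\le2b_s^2$. Since $\xi\ge2+4\tau^{-2}$, (27) follows.

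In a cycle starting at a settled node, $a_k\le C\delta b_s$ throughout, and $a_t=\lambda\delta b_t\le C\lambda\delta b_s$. Hence (17) and (27) give

$$\Psi(x_{s'})\le\lambda^2\big(\pi^2\Psi(x_s)+C\delta^2b_s^2\big)\le(\lambda\pi)^2(1+C\delta^2)\Psi(x_s). \tag{28}$$

At settled nodes put $W_s=\phi(x_s)/\sqrt{\Psi(x_s)}$. By (11) and (27), $0\le W_s\le C$ and $\sqrt{\Psi(x_s)}\le Cw_s/\delta$. Dividing (26) by the square root of (28) yields

$$(1+C\delta^2)W_{s'}\ge W_s+\frac{\delta^2}{C\beta}\,\frac{\sigma_s}{w_s}.$$

Summing shows that the final block contributes at most $C\beta\delta^{-2}(1+M\delta^2)\le C\beta M$. This proves (25).

By (25) and Lemma 4.6, the $M$ ratios $w_{s'}/w_s$ have arithmetic mean at most $C\beta$. Their product is therefore at most $(C\beta)^M$. Since $w_0\le C\beta\Delta\le\Delta$,

$$a_K\le w_K\le(C\beta)^M\Delta\le\beta^{M/2}\Delta.$$

So test (a) holds at $K$, a contradiction. □

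We return to the original numbering of the iterates and state the main result.

**Theorem 4.1.** *Let $\Omega\subseteq\mathbb R^n$ be any nonempty closed convex set, and let Assumptions 1 and 2 hold. There is $c>0$, depending only on $m$, $n$, $\tau$ and $\|F'(x^*)\|$, such that*

$$\|x_k-x^*\|\le k^{-ck}\qquad\text{for all sufficiently large }k.$$

*In particular, $x_k\to x^*$ R-superlinearly. As $\varepsilon\to0$, the number of projections and gradients needed for accuracy $\varepsilon$ is $O\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)$.*

*Proof.* The indices $r$ with $\zeta_r=\xi$ have density $15\xi^{-4}$. By Lemma 4.1, for large $R$ at least $R\xi^{-4}$ of the rounds in $(R/2,R]$ are regular and have $\zeta_r=\xi$.

In each of these rounds, Lemma 4.7 gives $\Delta_{r+1}\le\beta_r^{M_r/2}\Delta_r$. By (5), they satisfy $M_r\ge M_R/4$ and $\log(1/\beta_r)\ge(\log R)/C$. The radius decreases in all other rounds as well, so

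$$\Delta_{R+1}\le\Delta_1\exp\big(-RM_R(\log R)/C\big). \tag{29}$$

Next we count iterations. By Lemma 3.2, step 2 of a late phase takes at most $C(1+\log(1/\beta_r))\le CM_r$ iterations. The rest of the phase takes at most $M_r(\zeta_r^3+2m+1)+1$. Moreover,

$$\sum_{r\le R}\zeta_r^3\le\sum_{\nu\ge0}8^{1+\nu}\,\frac{R}{16^\nu}=16R.$$

For large $R$, every iteration $k$ of round $R+1$ therefore satisfies $k\le CRM_R$, and hence $\log k\le C\log R$. By (9) and (29),

$$\|x_k-x^*\|\le2C_0\Delta_{R+1}\le2C_0\Delta_1\exp\big(-k(\log k)/C\big).$$

The assertion follows with $c=1/(2C)$. □

At an isolated solution where the tangent cone of $\Omega$ contains no line, such as a vertex of a polyhedron, the perceptron argument alone gives finite termination. This holds although $\nabla f(x^*)=0$.

**Theorem 4.2.** *Let Assumption 1 hold, and let $x^*$ be an isolated solution satisfying (3). Suppose that, for some unit vector $h$ and some $\gamma>0$,*

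$$\langle h,x-x^*\rangle\ge\gamma\|x-x^*\|\qquad(x\in\Omega).$$

*Put $\Lambda=1+\|F'(x^*)\|$, and fix $\xi\ge4\tau^{-2}$ and $0<\delta\le\gamma\tau/(8\Lambda)$. Run (2) with*

$$\xi_k=\xi,\qquad\alpha_k=\frac{\delta b_k}{\delta b_k+a_k}.$$

*If $x_0\in\Omega$ is sufficiently close to $x^*$, then $x_k=x^*$ for some $k\le1+4\Lambda/(\gamma\tau\delta)$.*

*Proof.* Take $x^*=0$ and define $\Psi$ with the present $\xi$. For $x\in\Omega$ near $0$, we have $\tau\|x\|\le\|F(x)\|\le\Lambda\|x\|$ and $\|Jx\|=(1+o(1))\|F(x)\|$. Hence

$$\tfrac12\|F(x)\|^2\le\Psi(x)/\xi\le\|F(x)\|^2.$$

The function $W(x)=\langle h,x\rangle/\sqrt{\Psi(x)/\xi}$ is invariant under positive scaling, and $0\le W(x)<2/\tau$ at such points $x\ne0$. By (4), any fixed number of the points $x_k,p_k$ are arbitrarily close to $0$ when $x_0$ is sufficiently close.

Let $x_k\ne0$. If $p_k=0$, then $\alpha_k=1$ and $x_{k+1}=0$. Otherwise $x_{k+1}$ is a positive multiple of $x_k+y$, where $y=(\delta b_k/a_k)p_k$. It is nonzero because $\langle h,x_k+y\rangle>0$. We have

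$$\delta b_k/\Lambda\le\|y\|\le\delta b_k/\tau,\qquad\Psi(y)\le\xi\delta^2b_k^2.$$

Since $(I-\xi J^TJ)x_k=p_k+v_k+o(b_k)$ and $\langle p_k+v_k,y\rangle\ge0$, expanding $\Psi$ gives

$$\Psi(x_k+y)\le\Psi(x_k)+2\xi\delta^2b_k^2\le(1+2\delta^2)^2\Psi(x_k).$$

Therefore $(1+2\delta^2)W(x_{k+1})\ge W(x_k)+\gamma\delta/\Lambda$. As $2\delta^2W(x_{k+1})\le4\delta^2/\tau\le\gamma\delta/(2\Lambda)$, the value of $W$ rises by at least $\gamma\delta/(2\Lambda)$. This can happen fewer than $4\Lambda/(\gamma\tau\delta)$ times. □

The schedule (5) was chosen to cover all convex sets at once and is very conservative. The constant $c$ in Theorem 4.1 is small, and the proved rate may begin very late. We have not determined whether (2) can attain a Q-superlinear rate in this generality, or whether R-superlinear convergence remains possible with $\alpha_k\equiv1$.
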